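# Sub-Cauchy Sampling of Student Targets: A Critical Latitude and a $d^{1/3}$ Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

The Sub-Cauchy Projection Sampler of Grazzi, Liu, Roberts and Yang is uniformly ergodic for Student's $t$ targets with $\nu\ge1$ degrees of freedom, at every observer latitude $\ell_o\in[1,2)$. We study the smallest relaxation time that any choice of its other parameters can achieve, for large dimension $d$ and $1\le\nu\le d$. This quantity has a phase transition at an explicit latitude. For $\ell_o$ bounded away from $2$, we find its exact order at and below the critical latitude. We find its order up to a factor $\log(1+\nu)$ once $\ell_o-1$ exceeds its critical value by a fixed factor. The best guarantee that one latitude can give for the whole family has order $d^{1/3}$, and $\ell_o=1+d^{-1/3}$ attains it. For the Cauchy target and fixed $\ell_o\in(1,2)$, the optimal order is $d$, whereas variational tuning with a scalar scale forces order at least $d^2$.

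## 1. Introduction

### 1.1 Convergence rates for heavy-tailed targets

One way to sample a heavy-tailed distribution is to transport it to a bounded space and run a Metropolis chain there. Yang et al. (2024) do this with the stereographic projection. Their chain is uniformly ergodic for a $d$-dimensional Student's $t$ target exactly when $\nu\ge d$. Grazzi et al. (2026) move the centre of projection, called the *observer*, from the north pole into the ball. The resulting *Sub-Cauchy Projection Sampler* (SCS) is uniformly ergodic for every $\nu\ge1$.

That guarantee is qualitative, and it is the same for every latitude $\ell_o\in[1,2)$ of the observer. Grazzi et al. take $\ell_o=1.1$ as a default and fit the other projection parameters variationally. They leave open the rate of convergence, the choice of latitude, and the optimality of their tuning rule. We address these questions for Student targets with $1\le\nu\le d$, the range gained by moving the observer.

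### 1.2 Overview of our contributions

Put $a=\ell_o-1$ and $A=1+a\sqrt d$. Let $\tau$ be the relaxation time, or inverse spectral gap, minimized over the horizontal position of the observer, the location, the scale matrix and the step-size. Define

$$
a_c=\Big\{(1+d/\nu)^{(d+\nu)/(2d)}-1\Big\}^{-1}.
$$

For large $d$, $1\le\nu\le d$ and $a$ bounded away from $1$, we prove the following.

- **A phase transition (Theorem 1).** If $a\le a_c$, then $\tau\asymp\sqrt\nu/A$. If $a\ge(1+\varepsilon)a_c$, then $\tau$ has order $A^2$ up to a factor $\log(1+\nu)$.
- **A barrier (Corollary 1).** No latitude gives a relaxation time of smaller order than $d^{1/3}$ for all these targets, even if everything else is retuned for each of them. The latitude $1+d^{-1/3}$ attains this order.
- **A limit on changing the moves (Theorem 2).** For fixed $\nu$, the lower bound of order $A^2$ holds for every reversible sampler that moves along a uniformly chosen great circle, including geodesic slice samplers.
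- **The cost of variational tuning (Theorem 3).** For the Cauchy target and $a\ge d^{-1/2}$, the variational rule with a scalar scale forces order at least $A^4$, the square of the optimum.

The critical height satisfies $a_c\sim\sqrt{\nu/d}$ as $\nu/d\to0$. It equals $1$, the stereographic projection, at $\nu=d$.

### 1.3 Illustration on the two extreme targets

The orders of $\tau$ at the two ends of the family are as follows.

| Latitude $\ell_o$ | Cauchy, $\nu=1$ | $\nu=d$ |
|---|---|---|
| $1$ | $1$ | $d^{1/2}$ |
| $1+d^{-1/3}$ | $d^{1/3}$ | $d^{1/3}$ |
| fixed in $(1,2)$ | $d$ | $1$ |

The informal explanation is geometric. The uniform distribution on the sphere occupies an equatorial band of width $d^{-1/2}$. A Student target projected onto the equator occupies a band of width $a/\sqrt\nu$. If the observer is too low, the second band is thin and most long proposals miss it. If the observer is too high, the target either spills out of the first band or must be placed away from the equator. Both alternatives force short steps.

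For $\ell_o=1.1$, the transition occurs at $\nu/d\approx0.0087$. Above this ratio $\tau$ is bounded, and at any fixed smaller ratio it is at least of order $d/\log d$. In dimension $100$ this latitude gives $A=2$, so our bounds are consistent with the good performance reported by Grazzi et al.

### 1.4 Related work

The closest quantitative work is that of Milinanni et al. (2026), who prove warm-start mixing bounds for SCS at a fixed latitude on $\kappa$-concave targets. Their bound is $O(d\log d)$ for isotropic Student targets with $\nu\asymp d$. For a fixed tail index $\nu>1$, their exponents of $d$ exceed $2$. Their class is much wider than ours. On Student targets, Theorem 1 gives the lazy chain a mixing time $O(d)$ at every fixed latitude and $O(1)$ at a suitable one, from starts of bounded warmness. It also gives lower bounds on the relaxation time that hold for every tuning.

Waagepetersen et al. (2026) study optimal scaling of SCS for product targets with finite fourth moments. They select the latitude by matching the transformed target to the uniform distribution, which is the picture used in Section 1.3. They also argue against the direction of the divergence in the variational rule. Theorem 3 quantifies the cost of that rule for the Cauchy target.

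Brešar & Mijatović (2026) obtain uniform ergodicity for arbitrary polynomial tails by mapping to a ball. Our lower bounds concern the Sub-Cauchy Projection and do not apply to other transformations.

Several ingredients below are standard. Bounding a gap by an acceptance probability goes back to Roberts & Tweedie (1996). Appendix A.5 adapts the independence-sampler comparison of Mengersen & Tweedie (1996). Appendix A.6 uses the conductance method of Lovász & Simonovits (1993) in the form given by Andrieu et al. (2024); Milinanni et al. also apply this method on the sphere.

### 1.5 Outline and notation

Section 2 defines the sampler and states the main results. Section 3 treats tuning, and Section 4 discusses what remains open. The longer proofs are in the Appendix.

**Notation.** The unit sphere $\mathcal S^d\subset\mathbb R^{d+1}$ is centred at the origin and has uniform probability measure $\sigma$. We write $x=(h_x,t_x)\in\mathbb R^d\times\mathbb R$. The letters $c,C$ denote positive constants that may change between occurrences. They depend only on $\varepsilon$ when a statement involves $\varepsilon$, and are otherwise absolute. The same convention applies to $\asymp$ and to the phrase "large $d$".

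## 2. The optimal relaxation time

### 2.1 The projection and the sampler

In these coordinates the observer is $o=(h_o,a)$, with $|o|<1$ and $a\ge0$. The *bright side* is $\{x\in\mathcal S^d:t_x<a\}$, and its complement is the *dark side*. For $\mu\in\mathbb R^d$ and an invertible matrix $R$, the projection and its Jacobian are

$$
\mathrm{SCP}(x)=\mu+R\Big(h_o+\ell_o\frac{h_x-h_o}{a-t_x}\Big),\qquad
J(x)=\ell_o^d\,|\det R|\,\frac{1-\langle x,o\rangle}{(a-t_x)^{d+1}}. \tag{1}
$$

This is Proposition 1 of Grazzi et al. (2026) in centred coordinates. Let $\pi_S$ be the pull-back of the target $\pi$. Put $w=\mathrm d\pi_S/\mathrm d\sigma$, which vanishes on the dark side.

From $x$, SCS draws a standard Gaussian vector $\xi$ in the tangent space and forms $x'=(x+h\xi)/|x+h\xi|$. Call this symmetric kernel $Q$. Equivalently, $x'=x\cos\alpha+u\sin\alpha$, where $u=\xi/|\xi|$ and $\alpha=\arctan(h|\xi|)$ are independent. If $t=t_x$ and $\xi_1$ is the northward component of $\xi$, then

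$$
t_{x'}=\frac{t+h\sqrt{1-t^2}\,\xi_1}{\sqrt{1+h^2|\xi|^2}}. \tag{2}
$$

The final proposal is $x^\star=x\cos K\alpha+u\sin K\alpha$, where $K$ is the least positive integer for which this point is bright. The case $K\ge2$ is called *stepping out*. Always $K\alpha\le2\pi$. The proposal is accepted with probability $1\wedge w(x^\star)/w(x)$, and the chain is reversible for $\pi_S$ (Grazzi et al., 2026, Section 2.2).

For a reversible chain with stationary consecutive states $X_0,X_1$, the spectral gap is

$$
\mathrm{Gap}=\inf_f\frac{E\{f(X_1)-f(X_0)\}^2}{2\operatorname{Var}f(X_0)},
$$

where $f$ ranges over nonconstant square-integrable functions. Any uniform ergodicity bound $C\rho^n$ must have $1-\rho\le\mathrm{Gap}$ (Roberts & Rosenthal, 1997). Conversely, the lazy chain reaches total variation error $\eta$ from an $M$-warm start in $O\{\mathrm{Gap}^{-1}\log(M/\eta)\}$ steps.

### 2.2 The critical latitude

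Let $\pi(y)\propto(1+|y|^2/\nu)^{-(d+\nu)/2}$, and define

$$
\tau(d,\nu,a)=\inf_{h_o,\mu,R,h}\mathrm{Gap}^{-1}.
$$

Since $\mu$ and $R$ are free, the value is the same for a Student target with any location and scale matrix.

Write $\gamma=\nu/d$ and $\Psi=(1+1/\gamma)^{(1+\gamma)/2}$, so that $a_c=1/(\Psi-1)$. The function $\Psi$ decreases in $\gamma$ and equals $2$ at $\gamma=1$. With Bernoulli's inequality, this gives

$$
\gamma^{-1/2}\le\Psi\le2\gamma^{-1/2},\qquad \sqrt\gamma/2\le a_c\le2\sqrt\gamma\qquad(\gamma\le1). \tag{3}
$$

**Theorem 1.** *Fix $\varepsilon\in(0,1)$. Let $d$ be large, $1\le\nu\le d$ and $0\le a\le1-\varepsilon$.*

*(i) If $a\le a_c$, then*
$$
c\,\frac{\sqrt\nu}{A}\le\tau(d,\nu,a)\le C\,\frac{\sqrt\nu}{A}.
$$

*(ii) If $a\ge(1+\varepsilon)a_c$, then*
$$
c\,\frac{A^2}{\log(1+\nu)}\le\tau(d,\nu,a)\le CA^2 .
$$

*The lower bound in (i) holds for every $a\in[0,1)$, with an absolute constant. The upper bound in (ii) holds for every $a\in[a_c,1-\varepsilon]$.*

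**Remark 1.** Suppose $(1+\varepsilon)a_c\le1-\varepsilon$. By (3), $\tau$ is bounded at $a=a_c$, and it is at least $c\nu/\log(1+\nu)$ at $a=(1+\varepsilon)a_c$. The transition is therefore sharp as $\nu\to\infty$. Lowering the observer by the same factor costs only a constant.

### 2.3 Other moves on the sphere

A *great-circle sampler* is a reversible chain whose transition from $x$ draws a uniform unit tangent vector $u$ and moves to $x\cos\beta+u\sin\beta$. The angle $\beta$ may depend in any way on $x$, $u$, the target and further randomness. SCS is an example, with $\beta=0$ on rejection. So are the geodesic slice samplers of Habeck et al. (2025), which Grazzi et al. suggest combining with their projection.

The next proposition holds for arbitrary targets.

**Proposition 1.** *Let $X$ follow a distribution with a density on $\mathcal S^d$, and let $\lambda$ be the largest eigenvalue of $EXX^\top$. For every great-circle sampler for this distribution and every unit vector $v$,*

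$$
\mathrm{Gap}\cdot\operatorname{Var}\langle X,v\rangle^2\le\frac3{d^2},\qquad \mathrm{Gap}\le\frac{24}{d\lambda}.
$$

**Theorem 2.** *Let $d$ be large, $1\le\nu\le d$ and $a\in[0,1)$. For every $(h_o,\mu,R)$, every great-circle sampler for the transformed Student target satisfies*

$$
\mathrm{Gap}\le C\big(A^{-2}+\nu^2A^{-4}\big).
$$

**Corollary 1.** *For large $d$ and $0\le a\le1-\varepsilon$,*

$$
\sup_{1\le\nu\le d}\tau(d,\nu,a)\asymp\max\{\sqrt d/A,\;A^2\}.
$$

*Moreover,*

$$
\inf_{0\le a<1}\ \sup_{1\le\nu\le d}\tau(d,\nu,a)\asymp d^{1/3},
$$

*and $a=d^{-1/3}$ attains this order.*

*Proof.* For every $a\in[0,1)$, Theorem 2 gives $\tau(d,1,a)\ge cA^2$, and Theorem 1 gives $\tau(d,d,a)\ge c\sqrt d/A$. The larger of $A^2$ and $\sqrt d/A$ is at least $(A^2)^{1/3}(\sqrt d/A)^{2/3}=d^{1/3}$. The two upper bounds of Theorem 1 together cover all $\nu$ when $a\le1-\varepsilon$. Finally, $a=d^{-1/3}$ gives $A\asymp d^{1/6}$. ∎

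## 3. Tuning parameters

The upper bounds in Theorem 1 use $h_o=\mu=0$ and a scalar $R$. For $(2\sqrt d)^{-1}\le a\le a_c$, the proof takes $\ell_oR=a\sqrt d$ and a very large step-size. The target then sits on the equator.

For $a\ge a_c$, it takes $\ell_oR=\sqrt\nu/2$ and $h=1/(8ad)$. When $a\gg a_c$, this places the target close to the dark side, so the transformed target is far from uniform.

The variational rule of Grazzi et al. (2026, Section 3) aims for uniformity. It minimizes $\mathrm{KL}(\mathcal U\,\|\,\pi_S)$, where $\mathcal U$ is uniform on the bright side.

**Theorem 3.** *Let $d$ be large, $\nu=1$ and $d^{-1/2}\le a<1$. Let $(h_o,\mu,R)$ minimize $\mathrm{KL}(\mathcal U\,\|\,\pi_S)$ over parameters with scalar $R>0$. Then every great-circle sampler for $\pi_S$, and in particular SCS with any step-size, has*

$$
\mathrm{Gap}\le CA^{-4}.
$$

At a fixed latitude in $(1,2)$, the rule therefore loses at least a factor of order $d$ against the explicit choice $\ell_oR=1/2$.

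## 4. Discussion

The latitude has no effect on whether SCS is uniformly ergodic, but on Student targets it determines the best possible dependence on dimension. Three questions remain.

1. *The supercritical logarithm.* Theorem 1(ii) gives the exact order for bounded $\nu$. We have not determined whether its logarithm is needed for growing $\nu$, nor the width of the transition window.
2. *Warm starts.* The proof of the exact threshold uses a region of low acceptance probability, which may have very small mass. Mixing from a warm start to fixed accuracy need not have the same threshold.
3. *Other targets.* The lower bound $d^{1/3}$ applies to any class containing the Student targets with $\nu=1$ and $\nu=d$. Our matching upper bounds are proved only for the Student family.

## References

Andrieu, C., Lee, A., Power, S. & Wang, A. Q. (2024). Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. *Ann. Appl. Probab.* **34**.

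Bakry, D. & Ledoux, M. (1996). Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Invent. Math.* **123**.

Brešar, M. & Mijatović, A. (2026). Diffeomorphic Markov chain Monte Carlo: fast mixing for heavy-tailed distributions. arXiv:2608.04284.

Caffarelli, L. A. (2000). Monotonicity properties of optimal transportation and the FKG and related inequalities. *Commun. Math. Phys.* **214**.

Grazzi, S., Liu, S., Roberts, G. O. & Yang, J. (2026). Sub-Cauchy sampling: escaping the dark side of the moon. arXiv:2601.11066.

Habeck, M., Hasenpflug, M., Kodgirwar, S. & Rudolf, D. (2025). Geodesic slice sampling on the sphere. arXiv:2301.08056.

Lawler, G. F. & Sokal, A. D. (1988). Bounds on the $L^2$ spectrum for Markov chains and Markov processes. *Trans. Amer. Math. Soc.* **309**.

Lovász, L. & Simonovits, M. (1993). Random walks in a convex body and an improved volume algorithm. *Random Structures Algorithms* **4**.

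Mengersen, K. L. & Tweedie, R. L. (1996). Rates of convergence of the Hastings and Metropolis algorithms. *Ann. Statist.* **24**.

Milinanni, F., Farghly, T. & Yang, J. (2026). Rapid mixing of stereographic MCMC for heavy-tailed sampling. arXiv:2610.18513.

Müller, C. (1966). *Spherical Harmonics*. Springer.

Roberts, G. O. & Rosenthal, J. S. (1997). Geometric ergodicity and hybrid Markov chains. *Electron. Commun. Probab.* **2**.

Roberts, G. O. & Tweedie, R. L. (1996). Geometric convergence and central limit theorems for multidimensional Hastings and Metropolis algorithms. *Biometrika* **83**.

Waagepetersen, A., Agrawal, S., Roberts, G. O. & Yang, J. (2026). Beyond optimal scaling: adaptive high-dimensional sub-Cauchy sampling via geometry matching. arXiv:2612.18524.

Yang, J., Łatuszyński, K. & Roberts, G. O. (2024). Stereographic Markov chain Monte Carlo. *Ann. Statist.* **52**.

## A. Appendix

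Throughout, $g$ is the gap, $X$ has the stationary distribution, and $\lambda$ is the largest eigenvalue of $EXX^\top$.

### A.1 Proof of Proposition 1

Reversibility gives, for every symmetric function $D\ge0$ and every function $V$,

$$
ED(X_0,X_1)\le2E[D(X_0,X_1);\,V(X_1)\ge V(X_0)]. \tag{4}
$$

The entries of $XX^\top$ have total variance $1-\operatorname{tr}\{(EXX^\top)^2\}\ge1-\lambda$. Also $\|X_1X_1^\top-X_0X_0^\top\|_F^2=2\sin^2\beta$. Using these entries as test functions,

$$
g(1-\lambda)\le E\sin^2\beta. \tag{5}
$$

Put $s=\langle X_0,v\rangle$, $u_v=\langle u,v\rangle$ and $s'=s\cos\beta+u_v\sin\beta$. Then $s'^2-s^2\le u_v^2$, so (4) gives

$$
g\operatorname{Var}(s^2)\le Eu_v^4\le3d^{-2}E(1-s^2)^2. \tag{6}
$$

This proves the first claim.

Now let $v$ be a top eigenvector, so that $Es^2=\lambda<1$. If $\operatorname{Var}(s^2)\ge\lambda(1-\lambda)^2/d$, then (6) gives $g\le3/d^2+3/(d\lambda)$, which suffices.

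Otherwise, Chebyshev's inequality gives $P(s^2<\lambda/2)\le4(1-\lambda)/(d\lambda)$. Let $\phi=\arctan(u_v/s)$. The event $s'^2\ge s^2$ means $|\cos(\beta-\phi)|\ge\cos\phi$, and so forces $|\sin\beta|\le2|\phi|\le2|u_v/s|$. Since $Eu_v^2=(1-\lambda)/d$, (4) and (5) give

$$
g(1-\lambda)\le2P(s^2<\lambda/2)+\frac{16}\lambda Eu_v^2\le\frac{24(1-\lambda)}{d\lambda}.\qquad∎
$$

We also need a version for quadratic forms of higher rank.

**Lemma 1.** *In the setting of Proposition 1, let $0\preceq H\preceq I$ be nonzero and let $r\ge16\operatorname{tr}H/d$. Then*

$$
g(1-\lambda)\,P(X^\top HX\ge r)\le C/(dr).
$$

*Proof.* Write $q(x)=x^\top Hx$. Let $\varphi$ equal $0$ below $r/2$, equal $1$ above $r$, and be linear in between. Use the entries of $f(x)=\varphi(q(x))\,xx^\top$ as test functions. For an independent copy $\tilde X$ of $X$,

$$
\|Ef(X)\|_F^2\le E\big[\varphi(q(X))^2\langle X,\tilde X\rangle^2\big]\le\lambda E\varphi(q(X))^2 .
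$$

The total variance of $f$ is therefore at least $(1-\lambda)P(q(X)\ge r)$.

Fix $X_0=x$. By (4), we need only consider moves with $q(X_1)\ge q(x)$. Among these, $f$ changes only if $q(X_1)>r/2$.

The variable $q(u)$ has mean at most $r/16$ and variance at most $2\operatorname{tr}H/d^2$. Hence $P(q(u)>r/8)\le32/(dr)$, and this event contributes at most $C/(dr)$.

Off this event, $q(x)\ge q(X_1)-q(u)\ge3r/8$, so $q(x)-q(u)\ge2q(x)/3$. With $m=x^\top Hu$,

$$
0\le q(X_1)-q(x)=2m\sin\beta\cos\beta-\{q(x)-q(u)\}\sin^2\beta .
$$

It follows that $|\sin\beta|\le3|m|/q(x)$ and $q(X_1)-q(x)\le|m|$. The increment of $\varphi(q)$ is zero if $q(x)\ge r$, and is otherwise at most $2|m|/r\le2|m|/q(x)$. Thus $\|f(X_1)-f(x)\|_F^2\le Cm^2/q(x)^2$. Since $Em^2\le q(x)/d$ and $q(x)\ge3r/8$, this part also contributes at most $C/(dr)$. ∎

### A.2 A representation of the target, and proof of Theorem 2

The Student target is the law of $\sqrt\nu Z/S$, where $Z\sim N(0,I_d)$ and $S\sim\chi_\nu$ are independent. Put $B=\sqrt\nu(\ell_oR)^{-1}$ and $p=-(\ell_oR)^{-1}(\mu+Rh_o)$. By (1),

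$$
\frac{h_X-h_o}{a-t_X}=\frac{BZ}S+p. \tag{7}
$$

Let $\Pi$ be the orthogonal projection onto a horizontal subspace of dimension $d-2$ that is orthogonal to $h_o$ and $p$. The vector $G=\Pi BZ$ is centred Gaussian and independent of $S$, and

$$
\Pi X=(a-t_X)\,G/S,\qquad E(1-|\Pi X|^2)\le3\lambda. \tag{8}
$$

These identities hold for every tuning. We write $T=E|G|^2$.

*Proof of Theorem 2.* We may assume $a^2d\ge1$ and $g\ge M/(a^2d)$ for a large absolute constant $M$. Put $\omega=\{3/(d^2g)\}^{1/2}$. Then $\omega\le a^2\sqrt{3/M}$, and Proposition 1 gives $\lambda\le24a^2/M$. It also shows that $t_X^2$ and $|\Pi X|^2$ have standard deviations at most $\omega$ and $3\omega$.

With probability at least $1/2$, these two variables are within $2\omega$ and $6\omega$ of their means. For large $M$, this event implies $|t_X|\le a/2$ and $|\Pi X|^2\ge1/2$. It also confines $t_X$ to two fixed intervals of length at most $2\sqrt\omega$. Hence

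$$
\log S-\log|G|=\log(a-t_X)-\log|\Pi X|
$$

lies, with probability at least $1/2$, in two fixed intervals of length at most $C\sqrt\omega/a$.

By Stirling's formula, the density of $\log S$ is at most $C\sqrt\nu$. Independence of $S$ and $G$ therefore gives $1/2\le C\sqrt{\nu\omega}/a$. This rearranges to $g\le C\nu^2/(a^4d^2)$. ∎

We shall use the following fact repeatedly. If $q$ is a positive semidefinite quadratic form in a centred Gaussian vector, then

$$
P(q\ge Eq)\ge1/60. \tag{9}
$$

Indeed, diagonalization shows that $Y=q-Eq$ satisfies $EY^4\le15(EY^2)^2$. The Cauchy–Schwarz and Hölder inequalities then give $P(Y\ge0)\ge(E|Y|)^2/(4EY^2)\ge1/60$.

### A.3 Proof of the lower bound in Theorem 1(i)

We first show that proposals seldom travel far while keeping nearly the same depth $a-t$.

**Lemma 2.** *For every bright $x$, every step-size and every $\eta>0$,*

$$
E\big[\sin^2K\alpha;\ |t_{x^\star}-t_x|\le\eta(a-t_x)\big]\le C\eta A .
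$$

*Proof.* Write $t=t_x$, $U=u_{d+1}$ and $r=\eta(a-t)$. For a fixed angle $\beta$ with $\sin\beta\ne0$, let

$$
\mathcal E_\beta=\{|U\sin\beta-t(1-\cos\beta)|\le r\}.
$$

This event confines $U$ to an interval of length $2r/|\sin\beta|$.

The variable $U$ is $\sqrt{1-t^2}$ times a coordinate of a uniform point of $\mathcal S^{d-1}$. For $t\ne-1$, its density at $z$ is at most $C/|z|$. For $|t|\le1/2$, the density is also at most $C\sqrt d$. Therefore

$$
E[\,|U\sin\beta|;\mathcal E_\beta]\le Cr, \tag{10}
$$

which is trivial at $t=-1$, and $\sin^2\beta\,P(\mathcal E_\beta)\le Cr\sqrt d$ when $|t|\le1/2$.

On $\mathcal E_\beta$ we have $|t|\sin^2\beta\le2|U\sin\beta|+2r$. So (10) gives $|t|\sin^2\beta\,P(\mathcal E_\beta)\le Cr$. Combining the two bounds,

$$
\sin^2\beta\,P(\mathcal E_\beta)\le C\eta(a+|t|)\min\{\sqrt d,1/|t|\}\le C\eta A. \tag{11}
$$

Now condition on $\alpha$ and sum over the possible values $k\le2\pi/\alpha$ of $K$. Inequality (11) handles $k=1$. It also handles all $k$ when $\alpha>\pi/3$, since there are then at most six values.

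If $\alpha\le\pi/3$ and $K\ge2$, then $U\sin\alpha\ge a-t\cos\alpha\ge(a-t)\cos\alpha$. Thus $U\ge(a-t)/(2\alpha)$. By (10), each $k\ge2$ contributes at most $Cr\alpha/(a-t)=C\eta\alpha$. These contributions sum to at most $C\eta$. ∎

We now prove $g\le CA/\sqrt\nu$ for every tuning and every $a\in[0,1)$. We may assume $g\ge d^{-1/2}$, so that $\lambda\le24/\sqrt d$.

*Step 1: the norm of $G$ concentrates.* Let $\Gamma=\operatorname{Cov}(G)/T$, so that $\operatorname{tr}\Gamma=1$. For large $d$, the inequalities $|G|^2\le240T$ and $|\Pi X|^2\ge1/2$ both hold outside an event of probability $1/120$. Also $\Pi X=|\Pi X|\,G/|G|$. By (9), every $H\succeq0$ supported on the range of $\Pi$ therefore satisfies

$$
P\{X^\top HX\ge\operatorname{tr}(H\Gamma)/480\}\ge1/120.
$$

Taking $H$ to be the projection onto a top eigenvector of $\Gamma$ gives $\|\Gamma\|\le C\lambda$.

Next take $H=\Gamma/\|\Gamma\|$ and $r=\operatorname{tr}(\Gamma^2)/(480\|\Gamma\|)$. Either $\operatorname{tr}\Gamma^2\le7680/d$, or Lemma 1 applies and gives $\operatorname{tr}\Gamma^2\le C\|\Gamma\|/(dg)$. In both cases $\operatorname{tr}\Gamma^2\le C/d$. Hence $\operatorname{Var}(|G|^2/T)\le C/d$.

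*Step 2: the depth concentrates.* Put $\Delta(x)=\big|\log\{(a-t_x)\sqrt{T/\nu}\}\big|$. By (8),

$$
\Delta(X)\le\big|\log|\Pi X|\big|+\big|\log(S/\sqrt\nu)\big|+\big|\log(|G|/\sqrt T)\big|.
$$

Since $1\wedge|\log z|\le2|z^2-1|$ for $z>0$,

$$
E\{1\wedge\Delta(X)\}\le C(\lambda+\nu^{-1/2}+d^{-1/2})\le C\nu^{-1/2}.
$$

*Step 3: conclusion.* If $\Delta(x^\star)\le\Delta(x)\le1$, then $|t_{x^\star}-t_x|\le7\Delta(x)(a-t_x)$. Apply (5), then (4) with $V=-\Delta$, then Lemma 2. For $\Delta(x)>1$ use the trivial bound $\sin^2\beta\le1$. We obtain

$$
g(1-\lambda)\le CA\,E\{1\wedge\Delta(X)\}\le CA/\sqrt\nu.\qquad∎
$$

### A.4 Proof of the lower bound in Theorem 1(ii)

We show that, above the critical latitude, a small $\lambda$ forces $w$ to be exponentially large somewhere. Such a peak rules out long steps.

We use the following facts about spherical harmonics (Müller, 1966). The harmonics of degree $k$ on $\mathcal S^d$ form a space of dimension $n_k$, with $\sum_kn_kz^k=(1+z)/(1-z)^d$. The kernel of the projection onto this space is bounded by $n_k$. Averaging over points at angle $\alpha$ multiplies this space by $E(\cos\alpha+iU_1\sin\alpha)^k$, where $U_1$ is a coordinate of a uniform point of $\mathcal S^{d-1}$.

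The eigenvalues $\Lambda_k$ of $Q$ consequently satisfy

$$
|\Lambda_k|\le E\zeta^k,\qquad \zeta=\Big(\frac{1+h^2\xi_1^2}{1+h^2|\xi|^2}\Big)^{1/2}. \tag{12}
$$

Put $s_h=\min(1,h^2d)$.

**Lemma 3.** *For $d\ge4$, every bounded probability density $w$ with respect to $\sigma$, and every integer $m\ge1$,*

$$
\|Q^{8m}w\|_\infty\le2\exp\big(Cd/\sqrt{ms_h}\big).
$$

*Proof.* Let $\zeta_1,\dots,\zeta_{8m}$ be independent copies of $\zeta$. Put $z=\prod_i\zeta_i$ and $\Xi=\sum_i(\zeta_i^{-2}-1)$. Since $z^{-2}\ge1+\Xi$,

$$
(1-z)^{-1}=(1+z)/(1-z^2)\le(1+\Xi^{-1/2})^3 .
$$

Expanding $w$ in harmonics and using Minkowski's inequality,

$$
\|Q^{8m}w\|_\infty\le\sum_kn_kEz^k\le2E(1-z)^{-d}\le2\exp\big(3d\,\|1/\Xi\|_{2d}^{1/2}\big).
$$

Split $\Xi$ into $m$ blocks $\Xi_j$ of eight terms. Each block is at least $\chi^2_{8(d-1)}/(h^{-2}+\chi^2_8)$, with independent numerator and denominator. The chi-squared moment formulas give

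$$
\|1/\Xi_j\|_{2d}\le\frac{h^{-2}+8+4d}{4d-8}\le\frac C{s_h}.
$$

Finally, $1/\Xi\le m^{-2}\sum_j1/\Xi_j$ by convexity. ∎

**Lemma 4.** *Let the target be arbitrary, with $e^{c_0d}\le\|w\|_\infty<\infty$ for some $c_0>0$, and let $a\sqrt d\ge1/2$. Then SCS with any step-size has $g\le C\log(1+A)/A^2$ for large $d$, with constants depending only on $c_0$.*

*Proof.* By Proposition 1 we may assume $\lambda\le1/2$.

*Short steps.* Write $t=t_x$ and $U=u_{d+1}$. We claim that $|\sin K\alpha|\le6U/a$ whenever $K\ge2$. This is trivial if $U\ge a$.

If $U<a$, then $t\cos\alpha+U\sin\alpha\ge a$ forces $0<t<a$ and $\tan(\alpha/2)\le U/a$. The dark arc of the great circle has half-length $\arccos(a/\sqrt{t^2+U^2})\le U/a$. The angle $K\alpha$ exceeds the length of this arc by at most $2\alpha$, which proves the claim.

Since $E\sin^2\alpha\le s_h$ and $EU^2\le1/d$, (5) gives

$$
g\le C(s_h+A^{-2}). \tag{13}
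$$

*Long steps.* By (2), stepping out requires $h|\xi_1|\ge a\{(1+h^2|\xi|^2)^{1/2}-1\}$. When $|\xi|^2\ge d/2$, this forces $|\xi_1|\ge ca\sqrt{ds_h}$. The probability of stepping out is therefore at most $p_0=3\exp(-cA^2s_h)$, uniformly in $x$.

The acceptance probability at $x$ is then at most $p_0+Qw(x)/w(x)$. It is also at least $g$ almost everywhere, as one sees by testing indicators of sets of arbitrarily small mass. Hence $(g-p_0)_+w\le Qw$ almost everywhere on $\mathcal S^d$. Iterating this inequality and using Lemma 3,

$$
(g-p_0)_+^{8m}\,e^{c_0d}\le2\exp\big(Cd/\sqrt{ms_h}\big).
$$

Take $m=\lceil M/s_h\rceil$, with $M$ so large that the right-hand side is at most $e^{c_0d/2}$. Then

$$
g\le p_0+e^{-cds_h}\le4e^{-cA^2s_h}. \tag{14}
$$

For a large constant $M'$, use (13) if $s_h\le M'\log(1+A)/A^2$, and (14) otherwise. ∎

Return to the Student target, with $a\ge(1+\varepsilon)a_c$. By (3), $a\sqrt d\ge1/2$. Put $\eta=\varepsilon/4$. If $\lambda>\eta^2a^2/200$, Proposition 1 gives $g\le C/A^2$. So assume $\lambda\le\eta^2a^2/200$. We verify the hypothesis of Lemma 4.

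*Step 1: a bound on $T$.* The median of $S^2$ is at most $\nu$. By (9) and independence, the event $\{|G|^2\ge T,\ S^2\le\nu\}$ has probability at least $1/120$. Since $P(t_X>\eta a)\le1/200$, this event meets $\{t_X\le\eta a\}$. Then (8) gives

$$
\sqrt{T/d}\le\frac{\sqrt\gamma}{(1-\eta)a}. \tag{15}
$$

*Step 2: a bound on $\det B$.* By (7) and (8), $|BZ+Sp|=|h_X-h_o|\,|G|/|\Pi X|$. This is at most $3|G|$ outside an event of probability $6\lambda$. Replacing $Z$ by $-Z$ gives the same bound for $|BZ-Sp|$.

Thus $|BZ|^2\le9|G|^2\le2160T$ outside an event of probability $12\lambda+1/240<1/60$. By (9), $\operatorname{tr}BB^\top\le2160T$. Apply Hadamard's inequality to $BB^\top$ in a basis adapted to $\Pi$, followed by the arithmetic–geometric mean inequality:

$$
|\det B|\le\Big(\frac T{d-2}\Big)^{(d-2)/2}CT\le Cd\,(T/d)^{d/2}. \tag{16}
$$

*Step 3: the density at the mode.* Let $x_0=\mathrm{SCP}^{-1}(0)$. Every bright $x$ satisfies $1-\langle x,o\rangle\ge|x-o|^2/2\ge(a-t_x)^2/2$ and $a-t_x\le1+a$. Insert these bounds in (1), together with the normalizing constants of $\pi$ and $\sigma$. This gives

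$$
w(x_0)\ge c\,\frac{\Gamma\{(d+\nu)/2\}}{\Gamma(\nu/2)\,\Gamma\{(d+1)/2\}}\cdot\frac1{|\det B|\,(1+a)^d},
$$

where $\Gamma$ here is the gamma function. By Stirling's formula, the ratio of gamma functions is at least $cd^{-1/2}(\Psi\sqrt\gamma)^d$. With (15) and (16),

$$
w(x_0)\ge cd^{-3/2}\Big\{(1-\eta)\frac{\Psi a}{1+a}\Big\}^d.
$$

Since $\Psi=(1+a_c)/a_c$ and $(1+\varepsilon)a_c\le a<1$, we have $\Psi a/(1+a)\ge1+\varepsilon/2$. The expression in braces is therefore at least $1+\varepsilon/8$.

The function $w$ is continuous on the bright side, and it is bounded because $\nu\ge1$. Lemma 4 now gives $g\le C\log(1+A)/A^2$. This proves the required bound when $A\le\nu$. When $A>\nu$, Theorem 2 gives $g\le C/A^2$. ∎

### A.5 Proof of the upper bound in Theorem 1(i)

Take $h_o=\mu=0$ and a scalar $R$, and put $\kappa=\ell_o^2R^2/\nu$. By (1), $w$ depends only on $t=t_x$, and

$$
w(t)\propto\frac{1-at}{a-t}\,e^{F(t)},\qquad F(t)=\nu\log(a-t)-\frac{d+\nu}2\log D(t),
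$$

where $D(t)=(a-t)^2+\kappa(1-t^2)$. Differentiation gives

$$
F'(t)=-\frac\nu{a-t}+(d+\nu)\frac{a-t+\kappa t}{D(t)}=\frac{N(t)}{(a-t)D(t)}, \tag{17}
$$

$$
N(t)=d(1-\kappa)t^2+a\{(d+\nu)\kappa-2d\}t+da^2-\nu\kappa. \tag{18}
$$

Also, by (7),

$$
\psi(t_X)=\sqrt\kappa\,\frac S{|Z|},\qquad \psi(t):=\frac{a-t}{\sqrt{1-t^2}},\qquad\psi'\le-(1-a). \tag{19}
$$

Suppose $a\le a_c$, and set

$$
b=\max\Big\{a,\frac1{2\sqrt d}\Big\},\quad t_0=a-b,\quad\delta=\frac b{2\sqrt\nu},\quad
\kappa=\frac{db^2}{\nu(1-t_0^2)+(d+\nu)b|t_0|}.
$$

The value of $\kappa$ is chosen so that $N(t_0)=0$. The assumption $a\le a_c$ and (3) give $b\Psi\le1+a$. It follows that

$$
\kappa\asymp db^2/\nu\le4,\qquad \frac1{4d}\le\delta\le\frac1{\sqrt d},\qquad\delta\sqrt d\asymp\frac A{\sqrt\nu}.
$$

Let $I=[t_0-\delta,t_0+\delta]$ and $W=\sup w$. We prove $g\ge c\delta\sqrt d$.

*Step 1: $t_0$ maximizes $F$.* Since $\kappa(1-t_0^2)\le db^2/\nu$,

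$$
F(t_0)\ge-d\log(b\Psi)\ge-d\log(1+a)=F(-1).
$$

Also $F(t)\to-\infty$ as $t\uparrow a$. Suppose the maximum exceeds $F(t_0)$. It is then attained at a second root $t_1$ of the quadratic $N$, and $t_0$ is a strict local minimum. If $t_0<t_1$, then $F(-1)>F(t_0)$. If $t_0>t_1$, then $F$ increases on $[t_0,a)$. Both are impossible.

*Step 2: $w\ge cW$ on $I$.* On $I$ we have $|N'|\le Cdb$, $D\ge\kappa/2$ and $b/2\le a-t\le2b$. Hence

$$
|F(t)-F(t_0)|\le Cd\delta^2/\kappa\le C\qquad(t\in I).
$$

Put $F_1=F-\log(a-t)$. On $[t_0,a)$, we have $D\ge\varepsilon\kappa$ and $a-t+\kappa t\le Cb$. So (17) gives

$$
F_1'(t)\le-\frac{\nu-1}{a-t}+\frac{C_1\nu}b
$$

for some $C_1\ge1$. In particular, $F_1'\le C_1/b$ when $a-t\le b/C_1$. Together with Step 1, this yields $F_1\le F(t_0)+\log(C_1/b)+1$ everywhere. Since $\varepsilon\le1-at\le2$, the claim follows.

*Step 3: $W\ge c/(\delta\sqrt d)$.* With probability at least $1/2$, $S/|Z|$ is within $C/\sqrt d$ of $\sqrt\gamma$. By (19), $t_X$ then lies in a fixed interval of length $C\sqrt{\kappa/d}\le C\delta$. The corresponding band has $\sigma$-measure at most $C\delta\sqrt d$, which proves the claim.

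*Step 4: every bright point reaches $I$.* Put $r=\max(|t_0|,d^{-2})$ and choose $h=1/(r\sqrt d)\ge2$. For a bright point of height $t$, let $\xi_*=-h^{-1}\sqrt{(1+t)/(1-t)}$, which is bounded. The event

$$
|\xi_1-\xi_*|\le\delta\sqrt d/4,\qquad\big||\xi|^2-\xi_1^2-d\big|\le\sqrt d/10
$$

has probability at least $c\delta\sqrt d$. On it, for large $d$, (2) gives $t_{x'}=(-r+e_1)(1+e_2)$ with $|e_1|\le\delta/4$ and $|e_2|\le1/(10\sqrt d)$. Hence

$$
|t_{x'}-t_0|\le d^{-2}+\frac1{20d}+\frac\delta3\le\delta .
$$

By Step 2, $Qw\ge cW\delta\sqrt d$ on the bright side.

*Step 5: the gap.* Let $f$ have mean $0$ and variance $1$ under $\pi_S$. Discard the stepping-out moves and use $w(x)\wedge w(x')\ge w(x)w(x')/W$. With inner products in $L^2(\sigma)$,

$$
\tfrac12E\{f(X_1)-f(X_0)\}^2\ge W^{-1}\big\{\langle f^2w,Qw\rangle-\langle fw,Q(fw)\rangle\big\}.
$$

The function $fw$ has no component of degree zero, and $\|fw\|_2^2\le W$. Its component of degree one has squared norm

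$$
(d+1)\,|E\{f(X)X\}|^2\le(d+1)\lambda\le\sqrt{3W}.
$$

The last inequality is Cauchy–Schwarz, using $\|w\|_2^2\le W$ and $\int\langle x,v\rangle^4\mathrm d\sigma\le3/(d+1)^2$.

Since $h\ge2$, we have $E\zeta^2\le2/d$. By (12), $|\Lambda_1|\le\sqrt{2/d}$ and $|\Lambda_k|\le2/d$ for $k\ge2$. Therefore

$$
g\ge c\delta\sqrt d-\sqrt{6/(dW)}-2/d .
$$

By Step 3 and $\delta\sqrt d\ge1/(4\sqrt d)$, both subtracted terms are at most $Cd^{-1/4}\delta\sqrt d$. ∎

### A.6 Proof of the upper bound in Theorem 1(ii)

Let $a_c\le a\le1-\varepsilon$, so that $\nu\le4a^2d$ by (3). Use (17) and (18) with $\kappa=1/4$, and take $h=1/(8ad)$. Then $h\le a/2$ and $h^2d\le1$.

Let $P$ be the Metropolis kernel that rejects dark proposals. Its Dirichlet form is at most that of SCS, so it suffices to bound its gap from below.

*Step 1: acceptance.* We have $(\log w)'=F'+1/(a-t)-a/(1-at)\ge F'$. Equations (17) and (18) then give

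$$
(\log w)'\ge0\ \text{ on }[-1,0],\qquad(\log w)'\ge-8ad\ \text{ on }[0,a/2],\qquad(\log w)'\le Cad\ \text{ on }[-a,a).
$$

If $t\ge0$, the event $\{-1\le\xi_1\le0,\ |\xi|^2\le2d\}$ gives $t-2h\le t_{x'}\le t$, by (2). If $t<0$, the event $\{0\le\xi_1\le1\}$ gives $t\le t_{x'}\le h$. In both cases $x'$ is bright and $w(x')\ge cw(x)$. The acceptance probability is thus at least a constant $r_0>0$ everywhere.

*Step 2: overlap.* The density of $Q(x,\cdot)$ is proportional to $\exp\{-\tan^2\alpha/(2h^2)\}\cos^{-d-1}\alpha$ on $\{\alpha<\pi/2\}$. Its logarithmic derivative in $x$, along a unit tangent vector $v$, has absolute value

$$
|\langle\xi,v\rangle|\,\big|h^{-1}(1+h^2|\xi|^2)-(d+1)h\big|.
$$

The mean of this quantity is at most $C/h$. Hence $\|Q(x,\cdot)-Q(y,\cdot)\|_{\rm TV}\le C|x-y|/h$.

If $w(x)\ge w(y)$, every proposed point is at least as likely to be accepted from $y$ as from $x$. Consequently, for a small constant $c_1$,

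$$
\|P(x,\cdot)-P(y,\cdot)\|_{\rm TV}\le1-r_0/2\qquad\text{if }|x-y|\le c_1h. \tag{20}
$$

*Step 3: isoperimetry.* The density of $(Z,S)$ is a standard Gaussian density times a multiple of the log-concave function $s^{\nu-1}\mathbf 1_{s>0}$. Such a law satisfies the Gaussian isoperimetric inequality (Bakry & Ledoux, 1996; Caffarelli, 2000). In particular, $E|\Phi-\operatorname{med}\Phi|\le CE|\nabla\Phi|$ for every bounded locally Lipschitz function $\Phi$.

By (7), $X=o+V/\|V\|_o$, where $V=(2Z,-S)$ and $\|\cdot\|_o$ is the gauge of the unit ball centred at $-o$. This gauge is $\varepsilon^{-1}$-Lipschitz and is at least $|V|/2$. The differential of $(Z,S)\mapsto X$ therefore has norm at most $C/|(Z,S)|$.

The point $X$ depends only on the direction of $(Z,S)$, so it is independent of $|(Z,S)|\sim\chi_{d+\nu}$. Thus, for Lipschitz $f$,

$$
E|f(X)-\operatorname{med}f(X)|\le Cd^{-1/2}E|\nabla f(X)|.
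$$

Let $E_1,E_2,E_3$ partition the bright side, with $E_1$ and $E_2$ at distance at least $c_1h$. Taking $f=1\wedge\{\operatorname{dist}(\cdot,E_1)/(c_1h)\}$ gives

$$
\pi_S(E_3)\ge ch\sqrt d\,\min\{\pi_S(E_1),\pi_S(E_2)\}. \tag{21}
$$

*Step 4: conductance.* Given a subset $E$ of the bright side, put

$$
E_1=\{x\in E:P(x,E^c)<r_0/4\},\qquad E_2=\{x\in E^c:P(x,E)<r_0/4\},
$$

and let $E_3$ be the rest. By (20), $E_1$ and $E_2$ are at distance at least $c_1h$. By reversibility, the stationary flow out of $E$ is at least $r_0\pi_S(E_3)/8$.

Either $E_3$ contains half the mass of one of $E$ and $E^c$, or $E_1$ and $E_2$ contain at least half the mass of $E$ and $E^c$ respectively. In the second case use (21). In both cases the flow is at least $ch\sqrt d\,\min\{\pi_S(E),\pi_S(E^c)\}$.

The gap is at least one eighth of the squared conductance (Lawler & Sokal, 1988). Hence $g\ge ch^2d\ge c/A^2$. ∎

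### A.7 Proof of Theorem 3

Parametrize the projection by $(h_o,p,\kappa)$, with $p$ as in (7) and $\kappa=\ell_o^2R^2$. By (1), the objective is, up to a constant,

$$
-\frac d2\log\kappa-E_{\mathcal U}\log(1-\langle x,o\rangle)+\frac{d+1}2E_{\mathcal U}\log\Big\{1+\kappa\frac{|h_x-h_o-(a-t_x)p|^2}{(a-t_x)^2}\Big\}.
$$

Given $t_x$, the vector $h_x$ is uniform on a sphere centred at zero. By Jensen's inequality, the second term is uniquely minimized at $h_o=0$.

The function $\log(1+|y|^2)$ is strictly subharmonic for $d\ge2$. Its average over a sphere of fixed radius is a radial, strictly subharmonic function of the centre, and so is uniquely minimized at the origin. Every minimizer of the objective therefore has $h_o=p=0$.

Differentiating in $\kappa$, with $\psi$ as in (19), gives

$$
E_{\mathcal U}\frac{\psi(t_x)^2}{\psi(t_x)^2+\kappa}=\frac1{d+1}.
$$

With $\mathcal U$-probability at least $1/2$ we have $t_x\le0$, and then $\psi(t_x)\ge a$. Hence $\kappa\ge a^2(d-1)/2$. In the other direction,

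$$
\kappa\le(d+1)E_{\mathcal U}\psi(t_x)^2\le C(a^2d+1).
$$

Thus $\kappa\asymp a^2d$.

By (19), $\psi(t_X)/a$ is the product of $S\sim\chi_1$ and an independent factor that lies in $[c,C]$ with probability at least $1/2$. The events $\{\psi(t_X)\le a/4\}$ and $\{a\le\psi(t_X)\le3a/2\}$ therefore both have probability at least $c$. The first implies $t_X\ge3a/4$, and the second implies $|t_X|\le a/2$.

It follows that $\operatorname{Var}(t_X^2)\ge ca^4$. Proposition 1 gives $g\le C/(a^4d^2)\le CA^{-4}$. ∎
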